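# The Minimax Regret of Online Contextual Learning with Perishable Resources

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Customers arrive over $K$ service cycles and are booked into slots that expire. Arrival rates and capacities are known and of order $\gamma$. The reward of a booking is an unknown linear function of features and delay. We ask how much reward must be lost to learning.

**Academic / Practical Relevance:** Pan, Song, Zhao, and Truong introduced this model and gave a regret upper bound of order $(K\gamma)^{2/3}$ and a lower bound of order $K\sqrt\gamma$. The correct rate was left open.

**Methodology:** We analyze an optimistic algorithm that replans a doubly logarithmic number of times. For the lower bounds, we build schedules in which one booking displaces a long chain of later bookings.

**Results:** We determine the minimax regret against the optimal dynamic policy, up to constant factors, for all $K\ge2$ and all $\gamma$. When exploration is possible from the start, it is $\Theta((K\gamma)^{2/3})$ for $K\le\sqrt\gamma$. It then stays at $\Theta(\gamma)$, rises to $\Theta(\gamma\log\log\gamma)$ near $K=\gamma$, and is $\Theta(\sqrt{K\gamma})$ for long horizons.

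**Managerial Implications:** On short horizons, a separate exploration phase is optimal in the worst case. On longer horizons, a few revisions of the booking policy attain the optimal rate.

**Key words:** Minimax regret, Online matching, Advance scheduling, Contextual bandits

## 1. Introduction

An appointment platform gives away future capacity before it knows what that capacity is worth. It learns the quality of a patient–physician pairing only by making such pairings, and it cannot recall a booking once it knows better.

Pan et al. (2020) model this situation and propose a Two-Phase algorithm, which explores and then commits. Their Theorem 1 bounds its regret by $O((K\gamma)^{2/3})$ and states a lower bound of order $K\sqrt\gamma$. (We refer to the preprint version. Its Theorem 1 prints the exponent as $3/2$, but its abstract and equation (64) show that $2/3$ is meant.) In ordinary bandit problems, adaptive exploration lowers the exponent $2/3$ to $1/2$, and one might expect the same here.

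We improve both halves of that theorem until they meet.

First, the exponent $2/3$ is unavoidable when $K\le\sqrt\gamma$. Accepting one more customer today can displace a booking in every later cycle, so an error $\delta$ in one reward can cost $K\gamma\delta$. Removing the error in time takes about $\delta^{-2}$ unprofitable bookings. The two costs balance at $(K\gamma)^{2/3}$.

Second, the upper bound can be improved when $K\gg\sqrt\gamma$. Only one booking window of capacity is committed at any time, so a change of plan costs $O(\gamma)$. Our algorithm changes plan at most $O(\log\log(K\gamma))$ times and otherwise loses $O(\sqrt{K\gamma}+\gamma)$.

Third, the iterated logarithm is necessary. One unknown reward can force a costly commitment at each of many scales of accuracy.

## 2. Literature review

We discuss three related streams and identify the techniques that we borrow.

### 2.1. Contextual bandits

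For contextual bandits with knapsacks and stationary arrivals, square-root regret is attainable (Badanidiyuru et al. 2014, Agrawal and Devanur 2016). Xu (2026) obtains instance-dependent polylogarithmic regret for bilinear rewards, assuming stationary arrivals and a unique, positive dual solution. Resources do not expire in these models. Theorem 1(c) below shows that the square-root rate fails once they do, even with constant arrival rates. Liu et al. (2022) and Lyu and Cheung (2023) prove lower bounds caused by unknown changes in the environment. In our lower bounds the arrival rates are known and the reward function never changes.

Our upper bound uses several known devices:

- confidence ellipsoids and determinant-triggered updates (Abbasi-Yadkori et al. 2011);
- doubly exponential update grids (Cesa-Bianchi et al. 2013, Perchet et al. 2016);
- confidence levels that are relaxed as data accumulate (Audibert and Bubeck 2009);
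- charging each policy change the span of a value function (Jaksch et al. 2010).

That costly information can produce the exponent $2/3$ is known from partial monitoring (Cesa-Bianchi et al. 2006). Iterated logarithms are familiar when switching is restricted (Perchet et al. 2016, Simchi-Levi and Xu 2019). Our model has neither observation fees nor switching restrictions, and both effects arise from capacity.

### 2.2. Online matching

Cheung et al. (2022) and Zhang et al. (2024) combine learning with matching under adversarial arrivals. In that setting they guarantee a constant fraction of the benchmark, less a learning term. We use the known arrival rates to compete with the full value of the optimal dynamic policy.

### 2.3. Advance scheduling

Wang et al. (2018) study advance booking with known rewards, and we use their randomized routing from a linear program. Zhalechian et al. (2022) treat learning with adversarial customer sequences and delayed feedback. The closest work is Pan et al. (2020), with which Table 1 compares our rates.

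| Horizon | Upper bound of Pan et al. | Minimax regret (this paper) |
|---|---|---|
| $K\le\sqrt\gamma$ | $(K\gamma)^{2/3}$ | $\Theta((K\gamma)^{2/3})$ |
| $\sqrt\gamma\le K\le\gamma^{1-\epsilon}$ | $(K\gamma)^{2/3}$ | $\Theta(\gamma)$ |
| $K=\gamma$ | $\gamma^{4/3}$ | $\Theta(\gamma\log\log\gamma)$ |
| $K\ge\gamma(\log\log\gamma)^2$ | $(K\gamma)^{2/3}$ | $\Theta(\sqrt{K\gamma})$ |

**Table 1.** Rates for covered environments (Definition 1), fixed $\epsilon>0$ and large $\gamma$.

## 3. Problem formulation

### 3.1. Model

The horizon $[0,K]$ consists of $K\ge2$ cycles of unit length. Resource type $j\in\{1,\dots,J\}$ has one slot $(j,k)$ in each cycle $k$. This slot has capacity $c_j=\gamma\bar c_j$ and expires at time $s_{jk}=k-1+s_j$, where $s_j\in(0,1]$. The numbers $\gamma$ and $\bar c_j$ are positive integers.

Customers of types $i\in\{1,\dots,I\}$ arrive in independent Poisson processes with rates $\lambda_i(t)$. A customer arriving at $t$ is immediately either rejected or booked. A booking uses one unit of a slot with $t\le s_{jk}\le t+W$, where the booking window $W$ is a positive integer. It yields the observed reward $r_{ij}(s_{jk}-t)$ plus independent $N(0,\sigma^2)$ noise, where
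$$r_{ij}(\tau)=x_i^\top My_j+a\tau,\qquad |r_{ij}(\tau)|\le1\quad\text{for }0\le\tau\le W.$$
Here $x_i$ and $y_j$ are feature vectors. Only $(M,a)$ is unknown, and we call the known data the *environment*.

Fix $W$, $\sigma>0$ and $H\ge8$. We consider all environments with $I,J,\bar c_j\le H$ and $\lambda_i(t)\le H\gamma$. All implied constants depend only on $W,\sigma,H$.

An exploration phase needs suitable customers and slots to be present early. The next condition plays the role of the full-rank requirement of Pan et al.

**Definition 1.** A customer type is *early* if $\lambda_i(t)\ge\gamma/H$ on $[0,1/H]$. An environment is *covered* if $W\ge2$, every $s_j\ge1/H$, and every $x_i$ is a linear combination of the feature vectors of early types, with coefficients of $\ell_1$-norm at most $H$.

### 3.2. Regret

Let $V^*$ be the expected reward of an optimal dynamic policy that knows $(M,a)$, and let $V^{Alg}$ be that of an algorithm $Alg$.

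**Definition 2.** The regret is $\mathrm{Reg}^{Alg}=V^*-V^{Alg}$. The minimax regret is
$$\mathcal R_{\rm all}(K,\gamma)=\sup_{\text{environments}}\ \inf_{Alg}\ \sup_{M,a}\ \mathrm{Reg}^{Alg}.$$
Restricting the first supremum to covered environments gives $\mathcal R_{\rm cov}(K,\gamma)$.

We also use the fluid linear program, whose variables $f_{ijk}(t)\ge0$ vanish outside the booking window:
$$V^{OPT}=\max\sum_{i,j,k}\int f_{ijk}(t)\,r_{ij}(s_{jk}-t)\,dt\quad\text{s.t.}\quad\sum_{j,k}f_{ijk}(t)\le\lambda_i(t),\quad\sum_i\int f_{ijk}(t)\,dt\le c_j.\tag{1}$$
The expected booking rates of any policy are feasible, so $V^*\le V^{OPT}$.

For a Poisson variable $N$ with mean $\mu$, we repeatedly use
$$\mathbb E(N-\mu)^+=\mathbb E(\mu-N)^+\le\sqrt\mu/2.\tag{2}$$
Put $n=K\sum_jc_j+2=\Theta(K\gamma)$. No policy makes more than $n-2$ bookings.

## 4. Overview of algorithms and main results

### 4.1. Two algorithms

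For short horizons we use a two-phase scheme whose exploration lasts a fraction of one cycle (Section 5).

Otherwise we use *Optimistic Replanning* (OR, Section 6). It follows the optimal policy for optimistic reward estimates, and it revises an estimate only when the information behind it crosses a threshold. Each plan solves the known-reward dynamic program. At any time this program has at most $\prod_j(c_j+1)^W$ relevant states, a number polynomial in $\gamma$ but exponential in $JW$.

### 4.2. Main results

Define
$$\Lambda=\log\left(2+\frac{\log(K\gamma)}{\log(2+\gamma/K)}\right).$$

**Theorem 1.** *Let $K\ge2$ and $\gamma\ge1$.*

*(a) For every $W\ge2$,*
$$\mathcal R_{\rm cov}(K,\gamma)=\begin{cases}\Theta\big((K\gamma)^{2/3}\big),&K\le\sqrt\gamma,\\[2pt]\Theta\big(\sqrt{K\gamma}+\gamma\Lambda\big),&K\ge\sqrt\gamma.\end{cases}$$

*(b) For every $W\ge1$, $\ \mathcal R_{\rm all}(K,\gamma)=\Theta(\sqrt{K\gamma}+\gamma\Lambda)$.*

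*(c) If $K\le\gamma^{1/5}$ and $\gamma$ is large, the lower bound $\Omega((K\gamma)^{2/3})$ holds with two customer types arriving at constant rates, three resource types and one unknown scalar.*

Part (c) includes the regime studied by Pan et al., in which $K$ is fixed and $\gamma\to\infty$. Part (b) shows that regret $o(\gamma)$ in that regime requires some condition such as coverage.

The lower bound $K\sqrt\gamma$ of Pan et al. is derived against the fluid value. By (b), it does not hold against $V^*$ for long horizons. Our lower bounds hold against both benchmarks.

We do not optimize the dependence on $H$, $W$ or $\sigma$. For $K>\gamma^{1/5}$ our constructions use time-varying rates, and we do not determine the rate for periodic arrivals alone.

## 5. Exploration on short horizons

This section gives a self-contained version of the two-phase bound of Pan et al. Assume that the environment is covered and that $K\le\sqrt\gamma$.

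### 5.1. Precise steps

Let $m=(K\gamma)^{2/3}\le\gamma$, $\ t_0=m/(H\gamma)$ and $\nu=\lfloor m/(4H^3)\rfloor$. We may assume $\nu\ge1$, since otherwise $K\gamma=O(1)$.

**Algorithm 1.**

1. During $[0,t_0]$, book the first $2J\nu$ customers of each early type, placing $\nu$ in each slot of cycles 1 and 2. Reject all other customers.
2. For each early $i$ and each $j$, fit a line through the two points (average delay, average reward) of slots $(j,1)$ and $(j,2)$. Take one fitted slope as the estimate of $a$. Extend the fitted intercepts to all types using Definition 1, and call the result $\hat r$. If a quota was not filled, set $\hat r=0$.
3. Solve (1) with $\hat r$. After $t_0$, route each arrival to slot $(j,k)$ with probability $f_{ijk}(t)/\lambda_i(t)$. Reject it if it is not routed or the slot is full.

Step 1 is feasible because $I\nu\le\gamma$, $t_0\le s_j$ and $W\ge2$.

### 5.2. The bound

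**Proposition 1.** *Algorithm 1 earns at least $V^{OPT}-O((K\gamma)^{2/3})$.*

*Proof.* Each early type has at least $m/H^2\ge4J\nu$ expected arrivals by $t_0$. By Chebyshev's inequality, some quota is unfilled with probability $O(1/m)$. Otherwise, the two average delays in each fit differ by at least $1-t_0\ge1/2$. Given the arrivals, each average reward has Gaussian error of variance $\sigma^2/\nu$. Hence $\mathbb E\|\hat r-r\|_\infty=O(m^{-1/2})$.

Solving (1) with $\hat r$ loses at most $2n\|\hat r-r\|_\infty$, which has mean $O(m)$. The exploratory bookings and the omitted routing before $t_0$ cost $O(m)$. Given $\hat r$, the number of requests routed to slot $(j,k)$ is Poisson with mean at most $c_j$. By (2), the expected number of blocked requests is $O(m+K\sqrt\gamma)$. Finally, $K\sqrt\gamma\le m$. ∎

## 6. Optimistic replanning

In this section the environment is arbitrary.

### 6.1. Precise steps

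We estimate each pair $(i,j)$ separately and suppress its index. Write $r(\tau)=\theta^\top z(\tau)$, where
$$z(\tau)=(1-\tau/W,\ \tau/W)^\top,\qquad\theta=(r(0),r(W))^\top.$$
Then $\|z\|\le1$ and $\|\theta\|\le\sqrt2$. Summing over the pair's past bookings, with observed rewards $R$, set
$$G=\mathrm{Id}+\sum zz^\top,\qquad\hat\theta=G^{-1}\sum Rz.$$
We always have $\operatorname{tr}G\le n$ and $1\le\det G\le n^2/4$. Write $\|v\|_G=(v^\top Gv)^{1/2}$, and define
$$\rho=2+\sqrt{\gamma/K},\qquad d_0=1,\qquad d_{l+1}=d_l^{9/8}/\rho,\qquad\beta_l=\sqrt2+\sigma\sqrt{8\log(1/d_{l+1})}.$$

A pair is at *level* $l$ when $d_{l+1}\le n^{-2}\det G<d_l$. Its level never increases. The initial level $L$ satisfies $d_L>n^{-2}$. Since $\log(1/d_l)\ge(9/8)^{l-1}\log\rho$ for $l\ge1$, and $\rho^2\ge2+\gamma/K$, we have
$$L+1=O(\Lambda),\qquad d_l\le2^{-l}.\tag{3}$$

**Algorithm 2 (OR).**

1. When a pair enters a level $l$, including at time 0, record its current $(G,\hat\theta)$ as $(G_l,\hat\theta_l)$. Set its planning reward $u(\tau)$ to
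$$\hat\theta_l^\top z(\tau)+\beta_l\|z(\tau)\|_{G_l^{-1}},$$
clipped to $[-1,1]$.
2. Until some pair next changes level, follow an optimal policy for the remaining horizon and current capacities, treating the planning rewards as true.

### 6.2. Estimation error

Let $Z_l=\|\hat\theta_l-\theta\|_{G_l}$ if the pair visits level $l$, and $Z_l=0$ otherwise. Since $G_l$ is a $2\times2$ matrix,
$$\lambda_{\min}(G_l)\ge\det G_l/\operatorname{tr}G_l\ge nd_{l+1}.\tag{4}$$

**Lemma 1.** *We have $\mathbb E(Z_l-\beta_l)^+=O(d_{l+1})$ and $\mathbb EZ_l^2=O(\beta_l^2)$.*

The proof is in Appendix A.

Let $m_l$ count the pair's bookings that are made at level $l$ and leave it at level $l$. At most one other booking is made at that level. A small determinant forces the delays to be nearly equal, and few customers arrive at the corresponding times. This gives the next bound, which is proved in Appendix B.

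**Lemma 2.** *For $l\le L$, $\ \mathbb Em_l=O(nd_l^{1/4})$.*

### 6.3. Upper bound on the regret of OR

Run the optimal policy for the true rewards on the same arrivals as OR, with its own copy of the capacities. Write $\sum_*$ and $\sum_{OR}$ for sums over the bookings of the two policies. In these sums, $u$ is the planning reward in force just before the booking.

**Lemma 3.** $\mathbb E\big[\sum_*u-\sum_{OR}u\big]=O(\gamma\Lambda)$.

*Proof.* Fix $u$, and let $F(t,\mathbf c)$ be the optimal $u$-reward after time $t$ with remaining capacities $\mathbf c$. It solves the finite system of Bellman equations
$$-\partial_tF(t,\mathbf c)=\sum_i\lambda_i(t)\max\Big\{0,\ \max_{(j,k)\text{ available}}\big[u_{ij}(s_{jk}-t)+F(t,\mathbf c-e_{jk})-F(t,\mathbf c)\big]\Big\},$$
with $F(K,\cdot)=0$. By Dynkin's formula, the accumulated $u$-reward plus $F(t,\mathbf c_t)$ is a bounded supermartingale under every policy. It is a martingale under the maximizing policy.

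Removing a unit of capacity changes $F$ by at most 1, because the smaller system can imitate the larger one and skip at most one booking. At time $t$, the unexpired capacities of two policies differ only in slots that expire in $(t,t+W]$. Their values of $F$ therefore differ by at most $W\sum_jc_j$.

Now apply optional stopping to both policies between two consecutive replanning times, conditionally on the history at the first. The expected difference in $u$-reward over this interval is at most $2W\sum_jc_j$. There are at most $1+IJL=O(\Lambda)$ intervals. ∎

**Proposition 2.** $\mathrm{Reg}^{OR}=O(\sqrt{K\gamma}+\gamma\Lambda)$.

*Proof.* Decompose the regret as
$$\mathrm{Reg}^{OR}=\mathbb E\sum\nolimits_*(r-u)+\mathbb E\Big[\sum\nolimits_*u-\sum\nolimits_{OR}u\Big]+\mathbb E\sum\nolimits_{OR}(u-r).$$
Lemma 3 bounds the middle term. At level $l$, the Cauchy–Schwarz inequality, (4) and $|r|\le1$ give
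$$r-u\le\frac{(Z_l-\beta_l)^+}{\sqrt{nd_{l+1}}},\qquad u-r\le(Z_l+\beta_l)\|z\|_{G_l^{-1}}.$$
By Lemma 1 and (3), the first term is $O\big(n\sum_l\sqrt{d_{l+1}/n}\big)=O(\sqrt n)$.

For the last term, sum over the $m_l$ bookings of one pair. Since $\det(\mathrm{Id}+P)\ge1+\operatorname{tr}P$ for positive semidefinite $P$,
$$\sum\|z\|^2_{G_l^{-1}}\le\frac{\det(G_l+\sum zz^\top)}{\det G_l}\le\frac{d_l}{d_{l+1}}=\rho\,d_l^{-1/8}.$$
By Cauchy–Schwarz and Lemmas 1 and 2, these bookings contribute at most
$$\sqrt\rho\,d_l^{-1/16}\,\mathbb E\big[(Z_l+\beta_l)\sqrt{m_l}\big]=O\big(\beta_l\sqrt{n\rho}\,d_l^{1/16}\big)=O\big(\rho\sqrt n\,d_l^{1/32}\big).$$
The last step uses $\beta_l^2=O(\log\rho+\log(1/d_l))=O(\rho\,d_l^{-1/16})$. The booking that ends the level contributes at most 2.

Summing over pairs and levels with (3) gives $O(\rho\sqrt n+\Lambda)$. Finally, $\rho\sqrt n=O(\sqrt{K\gamma}+\gamma)$. ∎

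## 7. Lower bounds for any online algorithm

We say that an environment *forces* regret $R$ if every algorithm has regret at least $R$ on it for some $(M,a)$. All constructions below work for every $W\ge1$. Those in Propositions 3, 4 and 6 are covered when $W\ge2$.

We start with the standard two-point bound.

**Proposition 3.** *Some environment forces regret $\Omega(\sqrt{K\gamma})$.*

*Proof.* Take one customer type with rate $\gamma$, and one resource with capacity $\gamma$ and $s_1=1$. Let the reward be $\pm\delta$, where $\delta=\min(1,\sigma)/(4\sqrt{K\gamma})$. Let $X\le K\gamma$ be the number of bookings.

By (2), $V^*\ge\delta K\gamma/2$ under $+\delta$. The two regrets therefore sum to at least $\delta(K\gamma/2-\mathbb E_+X+\mathbb E_-X)$. The Kullback–Leibler divergence between the two histories is at most $2K\gamma\delta^2/\sigma^2\le1/8$. Pinsker's inequality gives $\mathbb E_+X-\mathbb E_-X\le K\gamma/4$. ∎

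### 7.1. Chains of bookings

The remaining constructions use three resource types $A,B,D$, each of capacity $2\gamma$. Slot $A_k$ expires at $k-\frac12$. Slots $B_k$ and $D_k$ expire at $k$. Features are unit vectors. With $\kappa=1/(6W+2)$, the rewards are
$$r_{ij}(\tau)=\tfrac12+\kappa\big(g_{ij}-\tfrac32\mathbf 1\{j=A\}-3\tau\big)\in[0,1],$$
where $g$ is as follows.

| Customer type | $g_{iA}$ | $g_{iB}$ | $g_{iD}$ |
|---|---|---|---|
| $0$ | $1/2$ | $0$ | $0$ |
| $1$ | $1$ | $2$ | $0$ |
| $1'$ | $1$ | $15/8$ | $0$ |
| $2$ | $4$ | $2-\eta$ | $0$ |

Only $\eta\in[0,1]$ is unknown. A *sample* is a booking of a type 2 customer into a $B$ slot. No other booking carries information about $\eta$. Types that never arrive are omitted from the environment.

**Accounting.** A customer arriving at time $t$ in cycle $k$ and booked into slot $(j,k')$ has mean reward
$$r^0(t)+\kappa\big(g_{ij}-3(k'-k)\big),\qquad\text{where } r^0(t)=\tfrac12-3\kappa(k-t)>0.$$
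Give each slot a price in $[0,2]$. The *surplus* of a booking is $g_{ij}-3(k'-k)$ minus the price of the slot. The surplus of rejection is $-r^0(t)/\kappa<0$. An option is *best* if it maximizes surplus among rejection and the slots in the window, ignoring capacity. Define
$$\mathrm{Loss}=\sum_{\text{customers}}(\text{best surplus}-\text{chosen surplus})+\sum_{\text{slots}}\text{price}\times\text{unused capacity}.$$
All terms are nonnegative, and each customer or unused unit contributes $O(1)$. Adding and subtracting prices shows that, on every sample path,
$$\text{total mean reward}=U-\kappa\,\mathrm{Loss},\tag{5}$$
where $U=\sum_{\text{customers}}(r^0+\kappa\cdot\text{best surplus})+2\gamma\kappa\sum_{\text{slots}}\text{price}$ does not depend on the decisions.

**Prices.** A *chain* consists of consecutive cycles, numbered $1,\dots,\ell$. Some cycles are *marked*, and in these type $1'$ arrives in place of type 1. Put $\chi_k=1/8$ if cycle $k$ is marked and $\chi_k=0$ otherwise. From now on "type 1" includes this substitution.

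Type 0 may arrive only in the first half of cycle 1. Put $p_0=1/2$ if its rate there is positive, and $p_0=0$ otherwise. If the horizon continues beyond the chain, type 1 arrives at rate $8\gamma$ in the first half of the unmarked cycle $\ell+1$. We call these arrivals the *closing rush*.

Define $q_{\ell+1}=1$ and $q_k=q_{k+1}-\eta+\chi_k$. Call $\eta$ *admissible* if $q_1\in[-\frac12,1]$ and $q_2,\dots,q_\ell\in[0,1]$. For admissible $\eta$, use the prices
$$p(A_1)=p_0,\qquad p(A_k)=q_k\ \ (2\le k\le\ell+1),\qquad p(B_k)=q_k+1-\chi_k\ \ (1\le k\le\ell+1).$$
All other prices are zero. Direct substitution gives these surpluses.

| Customer in cycle $k$ | Surpluses | All other options |
|---|---|---|
| Type 0 ($k=1$) | $A_1$ and $D_1$: $0$ | $\le0$ |
| Type 1, first half | $A_k$: $1-p(A_k)$; $B_k$: $1-q_k$; $D_k$: $0$ | $<0$ |
| Type 1, second half | $B_k$: $1-q_k$; $D_k$: $0$ | $<0$ |
| Type 2, first half | $A_k$: at least $3$ | $\le2$ |
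| Type 2, second half | $B_k$ and $A_{k+1}$: $1-q_{k+1}$; $D_k$: $0$ | $<0$ |

**Table 2.** Surpluses in a chain.

For $k\ge2$, type 1 is indifferent between $A_k$ and $B_k$. In the first half of cycle 1, its best slot depends on the sign of $q_1-p_0$. The next lemma bounds the cost of making this choice with few samples.

**Lemma 4.** *Let $0<\Delta\le\frac12$. Let $\eta_0,\eta_1$ be admissible, with $q_1\ge p_0+\Delta$ under $\eta_0$ and $q_1\le p_0-\Delta$ under $\eta_1$. Suppose $\mu\ge1$ type 1 customers are expected in the chain's first half-cycle. Let $Y$ count all samples from time 0 to the end of that half-cycle. If*
$$\mathbb E_0Y\le\frac{\sigma^2}{4\kappa^2(\eta_1-\eta_0)^2},\tag{6}$$
*then the losses in the chain satisfy $\mathbb E_0\mathrm{Loss}+\mathbb E_1\mathrm{Loss}\ge\Delta\mu/4$.*

*Proof.* Let $N$ such customers arrive, and let $X$ of them be booked into $A_1$. By Table 2, the loss is at least $\Delta(N-X)$ under $\eta_0$ and at least $\Delta X$ under $\eta_1$.

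The divergence between the histories up to the end of the half-cycle is $\kappa^2(\eta_1-\eta_0)^2\,\mathbb E_0Y/(2\sigma^2)\le1/8$. Their total variation distance is thus at most $1/4$. Truncating $X$ at $\mu$ and using (2) gives
$$\mathbb E_0X-\mathbb E_1X\le\mu/4+\sqrt\mu/2\le3\mu/4.$$
Adding the two loss bounds proves the claim. ∎

### 7.2. A single commitment

**Proposition 4.** *For large $\gamma$, some environment forces regret $\Omega(\min\{(K\gamma)^{2/3},\gamma\})$. If $K\le\gamma^{1/5}$, types 1 and 2 arriving at constant rates suffice.*

*Proof.* Take an unmarked chain starting at time 0, of length $\ell=\min\{K,\lfloor\varepsilon\sqrt\gamma\rfloor\}$ for a small constant $\varepsilon$. Types 1 and 2 each arrive at rate $2\gamma$ throughout the chain. Type 0 arrives at rate $2\gamma$ in the first half-cycle. Set
$$\Delta=\tfrac12(\ell^2/\gamma)^{1/3},\qquad\eta_0=\frac{1-p_0-\Delta}{\ell},\qquad\eta_1=\frac{1-p_0+\Delta}{\ell}.$$
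Both values lie in $[0,1/\ell]$, so they are admissible. They give $q_1=p_0\pm\Delta$, and $\eta_1-\eta_0=(\ell\gamma)^{-1/3}$.

If (6) holds, the two expected losses sum to at least $\Delta\gamma/4=(\ell\gamma)^{2/3}/8$. If it fails, then $\mathbb E_0\mathrm{Loss}\ge\mathbb E_0Y=\Omega((\ell\gamma)^{2/3})$, because each sample in the first half-cycle loses at least 1.

A policy that knows $\eta$ can route as follows.

- Under $\eta_0$, send types 1 and 2 to $A_k$ in the first half of cycle $k$ and to $B_k$ in the second half. Send type 0 to $D_1$.
- Under $\eta_1$, send type 1 to $B_k$, type 0 to $A_1$, and type 2 to the next $A$ slot to expire. In the last half-cycle, send type 2 to $D_\ell$ instead.
- In both cases, split any closing rush between $A_{\ell+1}$ and $B_{\ell+1}$ by fair coins.

Every request is for a best option. Each slot receives a Poisson number of requests with mean at most $2\gamma$, and exactly $2\gamma$ if its price is positive. Reject blocked requests. By (2), the expected loss is $O(\ell\sqrt\gamma)$.

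By (5), one of the two regrets is therefore at least
$$C_1(\ell\gamma)^{2/3}-C_2\ell\sqrt\gamma=(\ell\gamma)^{2/3}\big(C_1-C_2(\ell^2/\gamma)^{1/6}\big)$$
for positive constants $C_1,C_2$ independent of $\varepsilon$. Taking $\varepsilon$ small proves the first claim.

If $K\le\gamma^{1/5}$, take $\ell=K$ and omit type 0. Then $p_0=0$ and there is no closing rush. Now $\Delta\le1/\ell$, so $q_1=\pm\Delta$ and $q_2\ge1-(1-1/\ell)(1+\Delta)\ge0$. Both values are again admissible. The same argument applies because $\ell^2/\gamma\le\gamma^{-3/5}$. ∎

### 7.3. Repeated commitments

A *block* of length $\ell\le\gamma$ and *offset* $b\in[0,1/8]$ is a chain with the following arrivals:

- type 1 at rate $4\gamma$ in the first half of each cycle;
- type 2 at rate $4\gamma$ in the second half of each cycle;
- type 0 at rate $4\gamma$ in the first half-cycle;
- the closing rush in cycle $\ell+1$, followed by $W$ empty cycles.

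We mark cycles so that, for every $t\le\ell$, exactly $\lfloor8tb\rfloor$ of the last $t$ cycles of the chain are marked. Then
$$0\le1-(\ell-k+1)(\eta-b)-q_k<1/8.\tag{7}$$
The block thus tests $\eta$ against a threshold near $b$, at resolution $1/\ell$.

Different blocks share no bookable slots. The *regret in a block* is its optimal known-reward value minus the algorithm's expected reward from its customers. This is nonnegative, since the block's arrivals are independent of the past. Regret adds over blocks.

The blocks will be too long for the error $O(\ell\sqrt\gamma)$ of static routing to be negligible. Appendix C gives better policies.

**Lemma 5.** *Consider a block, an admissible $\eta$ and an integer $1\le\omega\le2\gamma$.*

*(i) Some policy has expected loss $O(\sqrt{\ell\gamma})$.*

*(ii) Some policy that ignores observed rewards takes at most $\ell\omega$ samples and has expected loss $O(\gamma+\ell\gamma/\omega)$.*

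It follows that samples are costly in a block whose offset is below $\eta$.

**Lemma 6.** *Let $\eta>b$, not necessarily admissible. If an algorithm takes $Y$ samples in the block and has regret $R$ there, then for every integer $1\le\omega\le2\gamma$,*
$$\mathbb EY\le\ell\omega+O\left(\frac{R+\gamma+\ell\gamma/\omega}{\eta-b}\right).$$

*Proof.* By (7), the parameter value $b$ is admissible. Apply the pathwise identity (5) at this value. Changing the parameter from $b$ to $\eta$ lowers the mean reward of each sample by $\kappa(\eta-b)$ and leaves other rewards unchanged.

The algorithm therefore earns at most $\mathbb EU-\kappa(\eta-b)\mathbb EY$. The policy of Lemma 5(ii) earns at least $\mathbb EU-\kappa(\eta-b)\ell\omega-O(\gamma+\ell\gamma/\omega)$. Subtracting gives the claim. ∎

**Proposition 5.** *For large $\gamma$, some environment forces regret $\Omega(\gamma)$ for every $K\ge2$.*

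*Proof.* Start at time 0 with one block having $\ell=1$ and $b=0$, dropping any empty cycles beyond the horizon. Take $\eta_0=0$ and $\eta_1=3/4$. No sample is possible in the first half-cycle, so Lemma 4 applies with $\Delta=1/4$ and $\mu=2\gamma$. By (5) and Lemma 5(i), the two regrets sum to at least $\kappa\gamma/8-O(\sqrt\gamma)$. ∎

We now make the algorithm pay $\Omega(\gamma)$ for each of many digits of $\eta$. Let $Q=\lceil2+\gamma/K\rceil\ge3$, and let $S\ge0$ be the largest integer with $Q^{S6^S}\le\gamma$.

**Proposition 6.** *If $S$ exceeds a sufficiently large constant, some environment forces regret $\Omega(S\gamma)$.*

*Proof.* **Scales.** For $0\le m\le S$, put
$$\psi_m=Q^{S6^{S-m}},\qquad\ell_m=\lfloor\gamma/\psi_m\rfloor.$$
Then $3^S\le\psi_m\le\gamma$ and $\gamma/(2\psi_m)\le\ell_m\le\gamma/\psi_m$. For $m\ge1$ we have $\psi_{m-1}=\psi_m^6$, and hence $\ell_m\ge100\,\ell_{m-1}$. For $\xi\in\{0,1\}^S$, define
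$$\eta(\xi)=\frac34\sum_{h=1}^S\frac{\xi_h}{\ell_h},\qquad b_m(\xi)=\frac34\sum_{h=1}^{m-1}\frac{\xi_h}{\ell_h}.$$
All these numbers lie in $[0,1/8]$. Distinct values of $b_m$ differ by at least $1/(2\ell_{m-1})$.

**Environment.** Begin with a prologue of $1+W$ cycles, in whose first half-cycle all four types arrive at rate $\gamma$. This provides coverage when $W\ge2$. Then run stages $m=1,\dots,S$. Stage $m$ has one block of length $\ell_m$ for each of the $2^{m-1}$ values of $b_m$, *in increasing order of offset*.

Since $\gamma/Q\le K$, the number of cycles used is at most
$$2^S(W+2)\ell_S\le3(W+2)(2/3)^SK\le K.$$
Leave the remaining cycles empty.

Call the block of stage $m$ with offset $b_m(\xi)$ *critical* for $\xi$. There,
$$0\le\ell_m\big(\eta(\xi)-b_m(\xi)\big)-\tfrac34\xi_m\le\tfrac18.$$
By (7), $\eta(\xi)$ is admissible for this block. Moreover, $q_1\ge3/4$ if $\xi_m=0$, and $q_1\le1/4$ if $\xi_m=1$.

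**Few samples precede a critical block.** We may assume that the algorithm's regret is at most $S\gamma$ for every $\xi$, since otherwise we are done. Fix $\xi$ and $m$.

The prologue and each block of an earlier stage have $O(\gamma\ell_{m-1})=O(\gamma^2/\psi_m^6)$ expected type 2 arrivals.

An earlier block of stage $m$ has offset $b<b_m(\xi)$, so $\eta(\xi)-b\ge1/(2\ell_{m-1})$. Apply Lemma 6 with $\omega=\lceil\gamma/\psi_m^3\rceil\le2\gamma/\psi_m^3$ and $R\le S\gamma\le\psi_m\gamma$. The expected number of samples in that block is
$$O\big(\gamma^2/\psi_m^4+\ell_{m-1}\gamma\psi_m^2\big)=O(\gamma^2/\psi_m^4).$$

There are at most $2^S\le\psi_m$ blocks, counting the prologue. The expected number of samples before the critical block is therefore
$$O(\gamma^2/\psi_m^3)=O(\ell_m^2/\psi_m).\tag{8}$$
No sample is possible in the first half-cycle of the critical block itself.

**Each digit is costly.** Take two vectors $\xi$ that differ only in coordinate $m$. They have the same critical block in stage $m$, and their parameters differ by $3/(4\ell_m)$. Since $\psi_m\ge3^S$, estimate (8) implies (6) for large $S$.

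Apply Lemma 4 with $\Delta=1/4$ and $\mu=2\gamma$. By (5) and Lemma 5(i), the two regrets in this block sum to at least
$$\kappa\gamma/8-O(\gamma/\sqrt{\psi_m})\ge\kappa\gamma/16.$$
For uniformly random $\xi$, each stage thus has expected regret at least $\kappa\gamma/32$. Some $\xi$ has total regret at least $S\kappa\gamma/32$. ∎

## 8. Proof of Theorem 1

The upper bounds are Propositions 1 and 2. Part (c) is contained in Proposition 4.

For the other lower bounds, we may assume $K\le\gamma^2$. Otherwise $\gamma\le(K\gamma)^{1/3}$, so $\gamma\Lambda=O(\sqrt{K\gamma})$ and Proposition 3 suffices. That proposition also handles bounded $\gamma$, so let $\gamma$ be large.

If $K\le\sqrt\gamma$, then $\Lambda=O(1)$. Proposition 4 gives (a), and Proposition 5 gives (b).

If $\sqrt\gamma\le K\le\gamma^2$, the maximality of $S$ gives
$$(S+1)6^{S+1}>\frac{\log\gamma}{\log Q}\ge\frac{\log(K\gamma)}{6\log(2+\gamma/K)}.$$
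Hence $\Lambda=O(S+1)$. The bound $\Omega(\gamma\Lambda)$ follows from Proposition 6 when $S$ is large, and from Proposition 4 when $S$ is bounded. Together with Proposition 3, this proves (a) and (b). ∎

## Appendix A: Proof of Lemma 1

We use Theorem 1 of Abbasi-Yadkori et al. (2011), which states the following. Let $z_s$ be predictable vectors, let $\epsilon_s$ be conditionally $\sigma$-sub-Gaussian, and let $V$ be a fixed positive definite matrix. Put $\zeta_t=\sum_{s\le t}\epsilon_sz_s$ and $V_t=V+\sum_{s\le t}z_sz_s^\top$. With probability at least $1-\delta$, simultaneously for all $t$,
$$\|\zeta_t\|^2_{V_t^{-1}}\le2\sigma^2\log\frac{\sqrt{\det V_t/\det V}}{\delta}.$$

Apply this to the pair's bookings with $V=(1+nd_{l+1})\mathrm{Id}$. When the pair enters level $l$, (4) gives $V_t\preceq2G_l$, and so $\det V_t\le n^2$. On the event above,
$$\|\zeta_t\|^2_{G_l^{-1}}\le4\sigma^2\log\frac1{d_{l+1}\delta}.$$
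Also $\hat\theta_l-\theta=G_l^{-1}(\zeta_t-\theta)$, so $Z_l\le\|\zeta_t\|_{G_l^{-1}}+\sqrt2$. Therefore, for $x\ge0$,
$$\mathbb P(Z_l>\beta_l+x)\le d_{l+1}^{-1}\exp\left(-\frac{(\beta_l-\sqrt2+x)^2}{4\sigma^2}\right)\le d_{l+1}e^{-x^2/(4\sigma^2)}.$$
Integrating this tail gives both claims. ∎

## Appendix B: Proof of Lemma 2

Write $m=m_l$ and $\varepsilon=d_l^{1/4}$. Let the delays of these bookings be $Wv_1,\dots,Wv_m$, and let $\bar v$ be the average of the $v_h$. The Cauchy–Binet formula gives
$$m\sum_h(v_h-\bar v)^2=\sum_{h<h'}(v_h-v_{h'})^2=\det\sum zz^\top\le\varepsilon^4n^2.$$

Suppose $m\ge n\varepsilon$. The empirical variance of the $v_h$ is then at most $\varepsilon^2$, so at least half of them lie within $2\varepsilon$ of $\bar v$. A booking with delay $Wv$ has arrival time $s_j-Wv$ modulo 1. Thus at least $m/2$ arrival times lie, modulo 1, in an arc of length at most $4W\varepsilon$.

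Partition the circle into $\lceil1/\varepsilon\rceil$ equal arcs. Let $N_h$ count all type $i$ arrivals whose time modulo 1 lies in arc $h$. In every case,
$$m\le n\varepsilon+2(8W+2)\max_hN_h.$$
Each $N_h$ is Poisson with mean at most $Hn\varepsilon$. By Jensen's inequality,
$$\mathbb E\max_hN_h\le\log\sum_h\mathbb Ee^{N_h}\le\log(2/\varepsilon)+2Hn\varepsilon.$$
Since $d_l>n^{-2}$, we have $\log(2/\varepsilon)\le1/\varepsilon\le n\varepsilon$. ∎

## Appendix C: Proof of Lemma 5

Put $c=2\gamma$. Number the slots $A_1,B_1,A_2,\dots,A_{\ell+1}$ as $1,\dots,2\ell+1$. In half-cycle $h\le2\ell$, the number $N_h$ of customers of types 1 and 2 is Poisson with mean $c$. By Table 2, slots $h$ and $h+1$ are both best for them when $h\ge2$.

**Two policies.** Each policy keeps an integer counter $w_h$ in a band $[\alpha,\alpha+\omega]$.

- The *prompt* policy has $\alpha=c-\omega$ and $w_1=c$, and sends type 0 to $D_1$.
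- The *deferring* policy has $\alpha=0$ and $w_1=0$, and sends type 0 to $A_1$.

In half-cycle $h$, both policies book the first $w_h$ of the $N_h$ customers into slot $h$. They book the next $c-\alpha$ into slot $h+1$ and reject the rest. They then set $\tilde w_h=w_h+c-N_h$ and let $w_{h+1}$ be its projection onto the band.

The closing rush fills $A_{\ell+1}$, then $B_{\ell+1}$, then $D_{\ell+1}$. All three are best options. Customers who do not fit are rejected.

**Feasibility and waste.** After half-cycle $h$, the free capacity of slot $h+1$ is
$$\bar w_{h+1}=\max\{\alpha,\min(\tilde w_h,c)\}\ge w_{h+1}.$$
The policies are therefore feasible. Of the $N_h$ customers, $(\alpha-\tilde w_h)^+$ are rejected. The units given up in slots $h$ and $h+1$ number
$$(w_h-N_h)^++(\bar w_{h+1}-w_{h+1})=(\tilde w_h-\alpha-\omega)^+.$$
These two quantities sum to $|\tilde w_h-w_{h+1}|$.

Let $\phi(w)=(w-\alpha-\omega/2)^2$. Then
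$$\phi(\tilde w_h)\ge\phi(w_{h+1})+\omega|\tilde w_h-w_{h+1}|,\qquad\mathbb E\phi(\tilde w_h)=\mathbb E\phi(w_h)+c.$$
Summing over $h$ gives
$$\mathbb E\sum_h|\tilde w_h-w_{h+1}|\le\omega/4+2\ell c/\omega.$$

By (2), rejections of type 0, and unused units of $A_1$ under the deferring policy, add $O(\sqrt\gamma)$ to the expected loss. The closing rush has mean $2c$. It finds at most $2c$ free units of positive price and at least $2c$ free units in all, so it also adds $O(\sqrt\gamma)$. Since $\omega+\gamma/\omega\ge2\sqrt\gamma$, the expected loss is $O(\omega+\ell\gamma/\omega)$, apart from type 1 bookings in the first half-cycle.

**Conclusion.** For (i), use the prompt policy if $q_1\ge p_0$ and the deferring policy otherwise. At most $\omega$ of those first bookings then fail to be best. Taking $\omega=\lceil\sqrt{\ell\gamma}\rceil$ gives expected loss $O(\sqrt{\ell\gamma})$.

For (ii), use the deferring policy. Its first bookings lose $O(\gamma)$, and it takes at most $w_{2k}\le\omega$ samples in cycle $k$. ∎
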